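# A Note on the Price of Accepting Relational Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plotkin (1971) justified his inductive generalizations, in the monadic case, by the acceptance rule of Hintikka and Hilpinen. He left other languages open. We settle the question for every finite vocabulary without function symbols or equality, when the evidence completely describes the individuals observed. There is a computable confirmation function, symmetric in the individuals, under which every set of clauses consistent with a large enough sample is acceptable.

We then determine how much predictive success such a function must give up, measured by its worst-case excess logarithmic loss against a symmetric rival. For monadic vocabularies the total loss can be made arbitrarily small. Once there is a relation, accepting all unrefuted constant-free laws in $k\geqslant4$ variables costs between $\log(k-1)-1$ and $\log k+1$ per individual observed. Accepting all unrefuted clauses costs $(1+o(1))\,n\log n$ over $n$ individuals.

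We also show that the classical method of adding prior weight for laws to Laplace's measure cannot work for relations. No symmetric measure obtained in that way accepts all unrefuted laws in six variables.

## INTRODUCTION

A machine that forms generalizations needs some reason for believing them. Plotkin (1971) accordingly distinguished a *logic of suggestion*, which proposes hypotheses, from a *logic of discovery*, whose proposals are also justified. His logic of suggestion is effective whenever the only function symbols are constants. He turned it into a logic of discovery only for monadic predicates, and remarked that he had not investigated acceptance in other languages. Yet the examples he programmed, noughts and crosses and family relationships, both need relations.

His monadic result rests on Hintikka and Hilpinen (1966). In their system, a generalization consistent with the description of enough individuals is highly probable, and how many are enough does not depend on what is observed. This reconciles the two schools Plotkin discusses. One may assign probabilities as Carnap (1950) wished, and still keep the boldest unrefuted law as Popper (1959) wished.

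We ask whether the reconciliation extends to relations, and what it costs. The cost is measured by comparing a robot that accepts laws with a rival whose only concern is to predict the next fact. Table 1 gives the least cost that can be guaranteed against an arbitrary symmetric rival. Logarithms are natural throughout.

Table 1

| Vocabulary | Laws accepted when unrefuted | Cost over $n$ individuals |
|---|---|---|
| monadic | all clauses | an arbitrarily small constant |
| polyadic | constant-free, in $k\geqslant4$ variables | $n(\log k+O(1))$ |
| polyadic | the same for every $k$, with a threshold depending on $k$ | $f(n)$ is attainable iff $f(n)/n\to\infty$ |
| polyadic | all clauses | $(1+o(1))\,n\log n$ |

The closest earlier work is as follows. Giving laws positive prior probability goes back to Wrinch and Jeffreys (1921), and was made systematic by Hintikka (1965). Gaifman and Snir (1982) and Hutter, Lloyd, Ng and Uther (2013) show that laws in rich languages can be confirmed in the limit. Their convergence theorems do not supply one threshold for all bodies of evidence.

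Gaifman (1964) obtained symmetric measures by sampling from a structure. Symmetric measures on worlds with finitely many kinds of individual are studied in polyadic inductive logic (Landes, Paris and Vencovská 2008, Paris and Vencovská 2015). Our existence theorem combines these ideas with Hintikka's preference for worlds containing no unobserved kinds. The main contributions are the matching bounds on the cost and the failure of the classical method.

We follow Plotkin's division into philosophy, mathematics and computation. The first part sets up the problem and states the main results. The second proves the bounds. The third shows that the resulting logic of discovery is effective.

## PHILOSOPHY

Here is a relational inductive argument.

> No four of these thousand people are siblings of one another.
>
> Therefore no four people are siblings of one another.

We want to know whether a robot with coherent degrees of belief can make a general practice of such arguments.

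### Worlds, descriptions and hypotheses

A *vocabulary* $L$ is a finite non-empty set of predicate symbols, each with at least one place. It is *polyadic* if some symbol has two or more places, and *monadic* otherwise. There are constants $a_1,a_2,\ldots$, but no other function symbols and no equality. We write $[n]$ for $\{1,\ldots,n\}$.

A *world* is an $L$-structure on $\{1,2,\ldots\}$, in which $a_i$ names $i$. A *description of size* $n$ is an $L$-structure on $[n]$. We identify a description with the conjunction of its true ground literals, and a sentence with the set of worlds in which it holds. A finite set of clauses stands for the conjunction of their universal closures.

A probability measure on worlds is *symmetric* if it is invariant under finite permutations of the individuals. A *confirmation function* is a symmetric measure that gives every description positive probability.

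In Plotkin's problem $J$, the robot's knowledge is a conjunction $Th\wedge\bigwedge_i(e_i\wedge f_i)$ of ground literals. A solution is a simplest set of clauses that generalizes each $e_i\to f_i$ relative to $Th$ and is consistent with this knowledge. We need only two properties of a solution: it is consistent with the knowledge, and it contains no new constants.

### Acceptance

*Definition.* A measure $P$, positive on descriptions, is *fully accepting* if for every $\varepsilon>0$ there is an $n_0$ such that
$$P(H\mid e)\geqslant1-\varepsilon$$
whenever

A1 $e$ is a description of size $n\geqslant n_0$;

A2 $H$ is a finite set of clauses whose constants are among $a_1,\ldots,a_n$;

A3 $H\wedge e$ is consistent.

It is *$k$-accepting* if the same holds with $H$ restricted to clauses that have no constants and at most $k$ variables each. By conjunctive normal form, this covers every constant-free sentence $\forall x_1\ldots x_k\,\varphi$ with $\varphi$ quantifier-free.

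Hintikka and Hilpinen require two things of an acceptance predicate $Ac(h,e)$.

AC1 The sentences accepted on $e$ are closed under logical consequence.

AC2 The sentences accepted on $e$ are jointly consistent.

Here $h$ ranges over sentences whose constants occur in $e$.

*Theorem* 1

For every vocabulary there is a fully accepting confirmation function $P$ such that $P(h\mid e)$ can be computed, to any accuracy, from a sentence $h$ and a description $e$.

For each rational $\varepsilon>0$ there are a threshold $n_0$, computable from $\varepsilon$ alone, and a decidable predicate $Ac$ satisfying AC1 and AC2, such that:

(1) $Ac(h,e)$ implies $P(h\mid e)\geqslant1-\varepsilon$;

(2) if the knowledge in a problem $J$ is a description $e$ of size at least $n_0$, then $Ac(H,e)$ for every solution $H$.

Thus, given complete evidence, Plotkin's logic of suggestion is a logic of discovery throughout the function-free case without equality.

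### The price of acceptance

Existence is only part of the answer, since a robot might accept laws by being a very poor judge of facts. To measure this, let $Q$ be a rival measure and put
$$r_n(Q,P)=\max_e\ \log\frac{Q(e)}{P(e)},$$
where $e$ ranges over descriptions of size $n$. This is the usual regret under logarithmic loss (Cesa-Bianchi and Lugosi 2006).

It has a betting interpretation. Suppose the robot offers odds on successive facts according to $P$. An opponent who divides his stakes according to $Q$ multiplies his capital by $Q(e)/P(e)$ while $e$ is revealed.

In the following theorem the implied constants may depend on anything except $n$.

*Theorem* 2

(1) Let $L$ be any vocabulary and $Q$ any symmetric measure.

&nbsp;&nbsp;(a) For each $k\geqslant1$ there is a $k$-accepting confirmation function $P$ with
$$r_n(Q,P)\leqslant n(\log k+1)+O(\log n).$$

&nbsp;&nbsp;(b) If $f(n)/n\to\infty$, there is a confirmation function $P$ that is $k$-accepting for every $k$ and has $r_n(Q,P)\leqslant f(n)$ for all large $n$.

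&nbsp;&nbsp;(c) There is a fully accepting confirmation function $P$ with
$$r_n(Q,P)\leqslant n\log n+O(n\log\log n).$$

(2) Let $L$ be polyadic. There is a computable symmetric measure $Q^*$ such that the following hold for every confirmation function $P$.

&nbsp;&nbsp;(a) If $P$ is $k$-accepting and $k\geqslant4$, then
$$r_n(Q^*,P)\geqslant n(\log(k-1)-1)-O(\log n).$$

&nbsp;&nbsp;(b) If $P$ is $k$-accepting for every $k$, then $r_n(Q^*,P)/n\to\infty$.

&nbsp;&nbsp;(c) If $P$ is fully accepting, then $r_n(Q^*,P)\geqslant n\log n-O(n)$.

The leading terms do not depend on the number of predicates or on their numbers of places. The lower bounds use only the case $\varepsilon=\frac12$ of acceptance. A polyadic description contains at least $n^2$ facts, so the cost per *fact* can be made to vanish, although the cost per *individual* cannot.

### Why the restrictions are needed

The evidence must be complete. Suppose it says that $a_1$ is the only observed individual with $U$, and is silent about $V(a_1)$. Then $U(x)\to V(x)$ and $U(x)\to\neg V(x)$ are each consistent with it, but they cannot both have probability above $\frac12$. A function symbol with at least one place makes every finite conjunction of ground literals incomplete.

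Equality must be excluded if distinct constants name distinct individuals. The events '$i$ is the only individual with $U$' are disjoint and equally probable, so each has probability zero. Hence $U(x)\wedge U(y)\to x=y$ has probability zero once a $U$ has been seen. This obstruction is well known (see Ackerman, Freer and Patel 2016).

## MATHEMATICS: SAMPLING, ELIMINATION AND THE PRICE OF ACCEPTANCE

### Sampling from a structure

Let $A$ be a structure on $V$, and let $g:I\to V$. Define a structure $A^g$ on $I$ by making $R(i_1,\ldots,i_r)$ true iff $R(g(i_1),\ldots,g(i_r))$ is true in $A$. When $I=[k]$ we call $A^g$ the *description of the $k$-tuple* $g$. Tuples may have repeated entries. Let $t(k)$ be the number of descriptions of size $k$.

*Lemma* 1

If $g$ is onto, a formula holds of $i_1,\ldots,i_r$ in $A^g$ iff it holds of $g(i_1),\ldots,g(i_r)$ in $A$. Consequently a set of clauses satisfying A2 is consistent with $e$ iff it is true in the finite structure $e$.

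*Proof.* The first part is an induction on formulas, using the absence of equality.

Suppose $M$ is a model of $H\wedge e$. The substructure on the elements named by $a_1,\ldots,a_n$ satisfies $H$, since $H$ is universal. Applying the first part to the map $i\mapsto a_i^M$ shows that $H$ is true in $e$. The converse is immediate. ∎

For a finite structure $A$ and a set $E$ of descriptions of size $n$, let $s(A,E)$ be the probability that $A^g\in E$ when $g$ is a uniformly random map from $[n]$ to $A$. Write $W_N$ for the restriction of a world $W$ to $[N]$.

The next lemma is the familiar comparison of sampling with and without replacement (Diaconis and Freedman 1980).

*Lemma* 2

If $P$ is symmetric and $B$ is a sentence without constants, then
$$P(E\wedge B)=\lim_{N\to\infty}\int_B s(W_N,E)\,dP(W).$$

*Proof.* An injective $g:[n]\to[N]$ extends to a finite permutation, and this preserves both $P$ and $B$. So the event that $B$ holds and $W_N^g\in E$ has probability $P(E\wedge B)$. The proportion of maps that are not injective is at most $n^2/N$. ∎

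### The monadic case

*Theorem* 3

Let $L$ be monadic, $Q$ symmetric and $0<\eta<1$. There is a fully accepting confirmation function $P$ with $P\geqslant(1-\eta)Q$.

*Proof.* Call a description of size one a *kind*. By de Finetti's theorem (1937), $Q$ is obtained by drawing a distribution $p$ on kinds from some measure $\mu_Q$, and then drawing the individuals independently from $p$. Let $\mu_0$ be $(1-\eta)\mu_Q$ together with a mass $\eta/2$ at the uniform distribution.

List the non-empty proper sets of kinds as $S_1,\ldots,S_M$, in order of non-increasing size. Suppose $\mu_{j-1}$ is defined and has mass at most one. Let $D_j$ be the set of those $p$ whose support properly contains $S_j$. On $D_j$ put $\delta=1-p(S_j)$, so that $0<\delta<1$.

Choose $x_1>x_2>\cdots$ in $(0,1)$, tending to zero, with
$$\mu_{j-1}(D_j\cap\{\delta\leqslant x_i\})\leqslant2^{-i}.$$
Set
$$b(\delta)=\frac{\eta}{4M}\bigl(1+|\{i\mid\delta\leqslant x_i\}|\bigr).$$
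Let $\nu_j$ be the image of the measure $b(\delta)\,d\mu_{j-1}$ on $D_j$ under the map $p\mapsto p(\cdot\mid S_j)$. It has mass at most $\eta/2M$, and is carried by distributions with support exactly $S_j$. Put $\mu_j=\mu_{j-1}+\nu_j$.

The final measure $\mu_M$ has mass at most one. Normalizing it gives a confirmation function $P\geqslant(1-\eta)Q$.

If a world extends $e$ and has no further kinds, Lemma 1 shows that it satisfies every clause true in $e$. So it is enough to bound the probability of a further kind when $e$ has size $n$ and shows exactly the kinds $S_j$.

No $\nu_i$ with $i\geqslant j$ gives mass to $D_j$. Before normalization, the weight of $e$ together with a further kind is therefore
$$\int_{D_j}p(e)\,d\mu_{j-1},$$
while $\nu_j$ alone gives $e$ the weight
$$\int_{D_j}b(\delta)(1-\delta)^{-n}\,p(e)\,d\mu_{j-1}.$$
Now $b$ is bounded away from zero and tends to infinity as $\delta\to0$. Hence $\inf_\delta b(\delta)(1-\delta)^{-n}\to\infty$ as $n\to\infty$, and the probability of a further kind tends to zero uniformly in $e$. ∎

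### Eliminating patterns

In that proof we removed an unobserved kind by discarding the individuals of that kind. An unobserved configuration of $k$ individuals can be removed by discarding any one of the $k$, and we cannot tell in advance which of them the sample will miss. This choice is the source of the term $\log k$.

We organize the choices by the standard search tree for hitting sets (see Downey and Fellows 1999).

Let $V$ have $N\geqslant1$ elements. Suppose we are given $t$ *patterns*, each a family of non-empty subsets of $V$ of size at most $k$. A pattern *occurs* in $S\subseteq V$ if one of its members is contained in $S$. Let $T(S)$ be the set of indices of the patterns that occur in $S$.

*Lemma* 3

Let $\theta$ be a positive integer, and put $Z=3\,t!\,\theta^tk^N$. One can compute a rational probability distribution $u$ on the non-empty subsets of $V$ such that, for every non-empty $S\subseteq V$:

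(1) some $F\supseteq S$ has $T(F)=T(S)$ and $u(F)\geqslant1/Z$;

(2) for every $n\geqslant0$,
$$\sum_{F\supseteq S,\ T(F)\neq T(S)}u(F)|F|^{-n}\ \leqslant\ \frac1\theta\sum_{F\supseteq S}u(F)|F|^{-n}.$$

*Proof.* Order $V$ and the members of each pattern. To *eliminate* a pattern from $F$, run the following procedure.

(i) If the pattern does not occur in $F$, stop.

(ii) Take its first member contained in $F$, and choose an element of that member.

(iii) Delete the element from $F$ and return to (i).

Build a tree whose nodes are labelled by sets, with $V$ at the root. A node labelled $F$ has one child for each pattern occurring in $F$ and each run eliminating that pattern from $F$. The child is labelled by the result of the run. Give a node of depth $j$ the weight $\theta^j$.

We first bound the total weight. An eliminated pattern never occurs again, so the depth is at most $t$. The number of possible sequences of eliminated patterns is at most
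$$\sum_{j\leqslant t}\frac{t!}{(t-j)!}\leqslant3\,t!.$$
Fix one such sequence. A node reached by it is determined by the choices made at step (ii). There are at most $N$ choices in all, each among at most $k$ elements. The choice sequence of one such node is never a proper prefix of that of another, so there are at most $k^N$ of these nodes. The total weight is therefore at most $Z$.

Discard the nodes labelled by the empty set. Let $u(F)$ be proportional to the total weight of the nodes labelled $F$. Every remaining label has $u(F)\geqslant1/Z$.

Fix $S$. Call a node *bad* if its label $F$ contains $S$ and $T(F)\neq T(S)$. At a bad node some pattern occurs in $F$ but not in $S$. In eliminating it we can always choose an element outside $S$. So every bad node has a child whose label contains $S$.

Following such children from the root until we reach a node that is not bad proves (1).

For (2), assign one such child to each bad node. The child has $\theta$ times the weight and a smaller label. It therefore contributes at least $\theta$ times as much to $\sum_{F\supseteq S}u(F)|F|^{-n}$ as its parent does. Distinct nodes have distinct children, and (2) follows. ∎

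### Construction of accepting measures

Fix positive integers $k_N$ and $\theta_N$ for $N\geqslant1$, with $\theta_N\to\infty$. For each description $A$ of size $N$ we apply lemma 3 twice, with $V=[N]$ and $\theta=\theta_N$.

In the first application there is a pattern for each description of size $k_N$. Its members are the sets of entries of the $k_N$-tuples having that description in $A$. Call the resulting distribution $u_A$. Its constant is
$$Z_N=3\,t(k_N)!\,\theta_N^{t(k_N)}k_N^N.$$

In the second there is a pattern for each $v\in[N]$, with $\{v\}$ as its only member. Here $T(F)=T(S)$ means $F=S$. Call the resulting distribution $v_A$. Its constant is
$$Z'_N=3\,N!\,\theta_N^N,$$
and $v_A(S)\geqslant1/Z'_N$ for every non-empty $S$.

The construction has two forms. In the *bounded form* put $w_A=\frac12(u_A+v_A)$. In the *full form* put $w_A=v_A$.

Let $Q$ be symmetric. Let $Q'$ be the average of $Q$ and the measure that decides all ground atoms by independent fair tosses. Define $P$ by the following process.

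(1) Choose $N$ with probability $1/(N(N+1))$.

(2) Choose a description $A$ of size $N$ with probability $Q'(A)$.

(3) Choose $F\subseteq[N]$ with probability $w_A(F)$.

(4) Choose $g(1),g(2),\ldots$ independently and uniformly from $F$. The world is $A^g$.

*Lemma* 4

$P$ is a confirmation function. In the bounded form it is $k$-accepting whenever $k_N\geqslant k$ for all large $N$, and
$$r_n(Q,P)\leqslant n+\log\bigl(4n(n+1)Z_n\bigr).$$
In the full form it is fully accepting, and
$$r_n(Q,P)\leqslant n\log(n\theta_n)+\log\bigl(6n(n+1)\bigr).$$
In the full form, moreover, $P(h\mid e)\geqslant1-\varepsilon$ for every sentence $h$ true in $e$, once the size of $e$ reaches a threshold depending only on $\varepsilon$ and the $\theta_N$.

*Proof.* Symmetry is clear from step (4).

We next bound the loss. Let $e$ have size $n$. For each permutation $\pi$ of $[n]$ there is exactly one $A$ of size $n$ with $A^\pi=e$, and $Q'(A)=Q'(e)$. Consider the outcomes in which $N=n$, this $A$ is chosen, $F=[n]$, and $g$ begins with $\pi$. They are disjoint for different $\pi$.

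By lemma 3(1), $w_A([n])$ is at least $1/(2Z_n)$ in the bounded form and at least $1/Z'_n$ in the full form. Calling this lower bound $w$, we have
$$P(e)\geqslant\frac{Q'(e)\,w}{n(n+1)}\cdot\frac{n!}{n^n}>0.$$
Both estimates for $r_n$ follow, since $Q'\geqslant Q/2$ and $\log(n^n/n!)\leqslant n$.

Now we prove acceptance. Condition on $N$, $A$ and $g(1),\ldots,g(n)$, which together determine $e$. Let $S=\{g(1),\ldots,g(n)\}$. The conditional probability of $F$ is proportional to $w_A(F)|F|^{-n}$ for $F\supseteq S$, and is zero otherwise. Almost surely $g$ maps onto $F$. We use two observations.

(i) If $F=S$, every sentence true in $e$ is true in the world. This follows from lemma 1, applied to both $e$ and the world, with $A$ restricted to $S$.

(ii) Suppose the same patterns of the first application occur in $F$ and in $S$. Then each $k_N$-tuple of the world has the same description as some $k_N$-tuple of $e$. So every constant-free clause in at most $k_N$ variables that is true in $e$ is true in the world.

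In the full form, (i) and lemma 3(2) show that a sentence true in $e$ fails with conditional probability at most $1/\theta_N$.

In the bounded form the same bound holds for a set of constant-free clauses in at most $k_N$ variables. Apply (ii) and lemma 3(2) to $u_A$, apply (i) and lemma 3(2) to $v_A$, and add the two inequalities.

For small $N$ we need a second bound. In either form $w_A(S)\geqslant1/(2Z'_N)$. If $S=[N]$ then $F=S$. Otherwise the conditional probability that $F\neq S$ is at most
$$2Z'_N\left(\frac{|S|}{|S|+1}\right)^n\leqslant2Z'_N\left(1-\frac1N\right)^n.$$

Choose $N_0$ so that for $N\geqslant N_0$ we have $\theta_N\geqslant1/\varepsilon$ and, in the bounded form, $k_N\geqslant k$. Then choose $n_0$ so that
$$2Z'_N(1-1/N)^{n_0}\leqslant\varepsilon\qquad\text{for all }N<N_0.$$
For $n\geqslant n_0$ the probability of failure is at most $\varepsilon$ under each conditioning, and hence also given $e$. By lemma 1, the hypotheses consistent with $e$ are those true in $e$. ∎

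*Proof of theorem* 2(1). For (a), use the bounded form with $k_N=k$ and $\theta_N=N+1$. Lemma 4 gives $r_n\leqslant B_k(n)$, where
$$B_k(n)=n(\log k+1)+\log\bigl(12\,t(k)!\,n(n+1)^{t(k)+1}\bigr).$$

For (b), use the bounded form with $\theta_N=N+1$. Let $k_N$ be the largest $k\leqslant N$ with $B_k(N)\leqslant f(N)$, or $1$ if there is none. Each fixed $k$ qualifies for all large $N$, so $k_N\to\infty$. Lemma 4 gives the result.

For (c), use the full form with $\theta_N=\lceil\log_2(N+1)\rceil$. ∎

### Lower bounds from families of siblings

Let $R$ have at least two places. Write $x\sim y$ for
$$R(x,y,\ldots,y)\vee R(y,x,\ldots,x).$$
This gives each structure an undirected graph, possibly with loops.

Let $C_{m,i}$ be the set of descriptions of size $mi$ whose graph has no loops and consists of $m$ cliques of size $i$, with no edges between them. We think of these as $m$ families of $i$ siblings.

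Let $H_i$ be the conjunction of the following laws.

F1 $\neg\,x\sim x$.

F2 $x\sim y\ \wedge\ y\sim z\ \wedge\ \neg\,x\sim z\ \wedge\ z\sim w\ \to\ x\sim w$.

F3 There are no $x_0,\ldots,x_i$ with $x_p\sim x_q$ for all $p<q$.

The laws of $H_i$ use at most $\max(4,i+1)$ variables each. They are true in every member of $C_{m,i}$; for F2, observe that its first three premises force $x=z$.

In any model of $H_i$, F2 excludes shortest paths of length three. So two non-adjacent vertices of a component have a common neighbour, and by F2 they have the same neighbours. Each component is therefore complete multipartite, and by F3 it has at most $i$ parts.

The next lemma says that such a world is much more likely to show us families with one sibling missing than to show us complete families. The counting is in the spirit of the clique inequalities of Moon and Moser (1962).

*Lemma* 5

If $i\geqslant2$ and $A$ is a finite model of $H_i$, then
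$$s(A,C_{m,i-1})\geqslant i^m\,s(A,C_{m,i}).$$

*Proof.* Let $j$ range over the components with exactly $i$ parts. Let $p_{j1},\ldots,p_{ji}$ be the proportions of $A$ in the parts of component $j$. Write $p_j$ for their sum and $\pi_j$ for their product.

A sample lies in $C_{m,i}$ iff it consists of one point from each part of each of $m$ such components. Indeed, a clique of size $i$ meets all the parts of its component, and two such cliques in one component would be joined by an edge. Thus
$$s(A,C_{m,i})=(mi)!\sum_{|M|=m}\ \prod_{j\in M}\pi_j.$$

A sample consisting of one point from each of $i-1$ parts, in each of $m$ such components, lies in $C_{m,i-1}$. Thus
$$s(A,C_{m,i-1})\geqslant(mi-m)!\sum_{|M|=m}\ \prod_{j\in M}\Bigl(\pi_j\sum_{l=1}^i\frac1{p_{jl}}\Bigr).$$

By the inequalities between the means,
$$\sum_l\frac1{p_{jl}}\geqslant\frac{i^2}{p_j}\qquad\text{and}\qquad\prod_{j\in M}p_j\leqslant m^{-m}.$$
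Also $(mi)!/(mi-m)!\leqslant(mi)^m$. Each term of the second expression is therefore at least $(i^2m)^m/(mi)^m=i^m$ times the corresponding term of the first. ∎

An accepting robot that sees families of $i-1$ must regard them as probably complete. By lemma 5 it can do so only by having given much less weight beforehand to families of $i$. These factors accumulate.

*Lemma* 6

Let $P$ be a $k$-accepting confirmation function, with $k\geqslant4$ and threshold $n_0$ for $\varepsilon=\frac12$. Put $d=k-1$. Then
$$P(C_{m,d})\leqslant2\,(d!)^{-m}\qquad(m\geqslant n_0).$$
If $P$ is fully accepting, with threshold $n_0$ for $\varepsilon=\frac12$, then
$$P(C_{1,n})\leqslant2\,n_0!/n!\qquad(n\geqslant n_0).$$

*Proof.* Put $\alpha_i=P(C_{m,i}\wedge H_i)$. For $i\geqslant2$, every member of $C_{m,i}$ refutes $H_{i-1}$. Apply lemma 2 with $B=H_i\wedge\neg H_{i-1}$. Every finite restriction of a world in $B$ satisfies $H_i$, so lemma 5 gives
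$$P(C_{m,i-1}\wedge\neg H_{i-1})\geqslant P(C_{m,i-1}\wedge B)\geqslant i^mP(C_{m,i}\wedge B)=i^m\alpha_i.$$

If $H_{i-1}$ has probability at least $\frac12$ given each member of $C_{m,i-1}$, the left-hand side is at most $\alpha_{i-1}$. In that case
$$\alpha_{i-1}\geqslant i^m\alpha_i.$$

For the first claim, this applies for $i=2,\ldots,d$. Since $\alpha_1\leqslant1$, we get $\alpha_d\leqslant(d!)^{-m}$. Acceptance of $H_d$ gives $P(C_{m,d})\leqslant2\alpha_d$.

For the second, take $m=1$ and $i=n_0+1,\ldots,n$, and finish in the same way. ∎

*Proof of theorem* 2(2). Define $Q_m$ by assigning the individuals independently and uniformly to $m$ families. Make $R(x,y,\ldots,y)$ true when $x$ and $y$ are distinct members of one family, and make all other atoms false. Put
$$Q^*=\sum_{m\geqslant1}\frac{Q_m}{m(m+1)}.$$
This measure is symmetric and computable.

For any non-empty set $E$ of descriptions of size $n$ we have $r_n(Q^*,P)\geqslant\log(Q^*(E)/P(E))$. Taking $E$ to be the extensions of a smaller description shows that $r_n$ is non-decreasing in $n$.

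For (a), put $d=k-1$ and $m=\lfloor n/d\rfloor$. Then
$$Q_m(C_{m,d})=\frac{(md)!}{(d!)^m\,m^{md}}.$$
For large $n$, lemma 6 gives
$$r_n\geqslant r_{md}\geqslant\log\frac{(md)!}{2m(m+1)\,m^{md}}\geqslant md(\log d-1)-\log\bigl(2m(m+1)\bigr).$$
This proves (a). Part (b) follows by applying (a) for every $k$.

For (c), we have $Q^*(C_{1,n})\geqslant\frac12$. So lemma 6 gives $r_n\geqslant\log n!-O(1)$. ∎

The loss is not confined to unusual evidence. Nearly all of it is suffered on typical samples from the worlds just described.

*Corollary*

Let $0<\eta<\frac13$, let $k$ be large in terms of $\eta$, and let $P$ be a $k$-accepting confirmation function. For all large $m$, a description $e$ of size $n=\lceil(1+\eta)m(k-1)\rceil$ drawn from $Q_m$ satisfies
$$\log\frac{Q^*(e)}{P(e)}\geqslant(1-3\eta)\,n\log k$$
with probability at least $1-2\eta$.

*Proof.* Put $d=k-1$ and $m'=\lceil(1-\eta)m\rceil$. Let $G$ be the set of descriptions of size $n$ that contain a copy of a member of $C_{m',d}$.

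By Chebyshev's inequality, a given family has fewer than $d$ members in the sample with probability at most $2/(\eta^2d)$. By Markov's inequality,
$$Q_m(G)\geqslant1-\frac{2}{\eta^3d}\geqslant1-\eta.$$
By symmetry and lemma 6, $P(G)\leqslant2^{n+1}(d!)^{-m'}$.

The descriptions $e\in G$ with $Q_m(e)<\eta P(e)/P(G)$ have total $Q_m$-probability at most $\eta$. For every other $e\in G$,
$$\log\frac{Q^*(e)}{P(e)}\geqslant m'd(\log d-1)-n\log2-O(\log n).$$
The claim follows, since $m'd\geqslant(1-2\eta)(n-1)$. ∎

### Failure of the classical method

*Laplace's measure* $Q_0$ chooses a chance $p$ uniformly from $[0,1]$, independently for each predicate. It then makes the ground atoms of that predicate true independently with chance $p$.

The classical way of allowing laws to be confirmed is to mix such a measure with others under which the laws are true. For monadic vocabularies, theorem 3 shows that this can always produce acceptance. For polyadic ones it cannot, whatever symmetric measures are mixed in.

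*Theorem* 4

There is an absolute constant $\gamma>0$ with the following property. If $L$ is polyadic and $P$ is a $6$-accepting confirmation function, then $r_n(Q_0,P)\geqslant\gamma n$ for all large $n$. In particular, there is no $\lambda>0$ with $P\geqslant\lambda Q_0$.

*Proof.* By a *path* we shall mean a path on four vertices. Call a graph *small* if it is a loopless forest whose components have at most four vertices. Put $c=1/100$ and $M=\lceil c^3n/5\rceil$.

Let $E_n$ consist of the descriptions of size $n$ whose graph is small and has at least $M$ components that are paths. We bound $P(E_n)$ from above and $Q_0(E_n)$ from below.

*The bound on $P(E_n)$.* Let $H$ say that every $6$-tuple has the same adjacency matrix as some $6$-tuple in a small graph. This is a universal sentence in six variables, true in every member of $E_n$.

Let $A$ be a finite model of $H$ containing an induced path $v_1v_2v_3v_4$. Let $U$ be the set of vertices adjacent to some $v_i$. Take $x\in U$, and any $y$ that is in $U$ or adjacent to $x$.

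The tuple $(v_1,v_2,v_3,v_4,x,y)$ is connected, so a matching tuple in a small graph lies in one component. Its first four entries are distinct, because their rows in the adjacency matrix differ, and so they fill that component. Hence $x$ and $y$ have the same neighbours on the path as some $v_i$ and $v_j$ respectively, and $x\sim y$ iff $|i-j|=1$. In particular $y\in U$.

It follows that $U$ is a component of $A$. It is divided into four classes, with edges exactly between consecutive classes. Call such a component a *thick path*.

Now sample $n$ points from $A$, and condition on the component in which each point falls. A component of the sample that is a path lies in a thick path and meets all four classes. That thick path has exactly four sample points, since any further point would be adjacent to one of them.

Consider a thick path with exactly four sample points, and let its classes have relative sizes $p_1,\ldots,p_4$. The points form a path with probability $24p_1p_2p_3p_4$. They form a $4$-cycle with probability at least
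$$6p_1^2p_2^2+6p_3^2p_4^2\geqslant12p_1p_2p_3p_4.$$

Condition further on which of these components yield either a path or a $4$-cycle. Each of those independently yields a path with probability at most $\frac23$. For the sample to lie in $E_n$ there must be at least $M$ of them, and all must yield paths. So $s(A,E_n)\leqslant(2/3)^M$.

By lemma 2, $P(E_n\wedge H)\leqslant(2/3)^M$. Acceptance of $H$ now gives, for large $n$,
$$P(E_n)\leqslant2(2/3)^M\leqslant2\exp(-0.08\,c^3n).$$

*The bound on $Q_0(E_n)$.* Given the chance $p$ for $R$, edges appear independently with probability $q=1-(1-p)^2$. With probability at least $1/(2n^2)$ we have
$$c/n\leqslant q\leqslant c/n+1/n^2.$$
Fix such a $q$. The estimates below are uniform over this range and hold for large $n$. Loops are independent of the other edges, and with probability at least $\frac12$ there are none.

Let $D$ be the event that there is no triangle, no $4$-cycle and no tree on five vertices. Harris's inequality (1960) says that decreasing events are positively correlated. Hence
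$$\Pr(D)\geqslant(1-q^3)^{\binom n3}(1-q^4)^{3\binom n4+125\binom n5}\geqslant\exp(-2c^4n)=\exp(-c^3n/50).$$

Let $X$ count the paths present as subgraphs. Its mean is
$$\mu=12\binom n4q^3=\bigl(\tfrac12+o(1)\bigr)c^3n.$$
Janson's inequality (1990) gives $\Pr(X\leqslant\mu/2)\leqslant\exp(-\mu^2/8\Delta)$. Here $\Delta$ is the expected number of ordered pairs of paths that are present and share an edge, equal pairs included.

A path sharing an edge with a given path has at most two new vertices, and at least as many new edges as new vertices. Counting those with zero, one and two new vertices,
$$\Delta\leqslant\mu\,(1+11q+48nq+36n^2q^2)\leqslant2\mu.$$
So $\Pr(X\leqslant\mu/2)\leqslant\exp(-c^3n/33)$, which is less than half of $\Pr(D)$.

On $D$ every path is a component, and $\mu/2\geqslant M$. Therefore
$$Q_0(E_n)\geqslant\frac1{8n^2}\exp(-0.02\,c^3n).$$
Comparing the two bounds proves the theorem with $\gamma=0.05\,c^3$. ∎

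### The part played by symmetry

The linear cost disappears if the robot's beliefs may depend on the order in which it met the individuals.

*Theorem* 5

For every vocabulary, every measure $Q$ and every $k$, there is a $k$-accepting measure $P$, not necessarily symmetric, with
$$r_n(Q,P)\leqslant t(k)\log n+\log2.$$

*Proof.* Form $Q'$ as before. We generate the world one individual at a time. Call a step *conservative* if it produces no new description of a $k$-tuple. After the first step a conservative step is always possible, by duplicating an individual.

The first step follows $Q'$. After each step that is not conservative, draw a fresh positive integer $D$ with $\Pr(D\geqslant m)=1/m$. Step $n$ follows the conditional distribution of $Q'$ if $n\leqslant D$. Otherwise it follows that distribution conditioned on being conservative.

In any description $e$ of size $n$, at most $t(k)$ steps are not conservative. Considering the outcomes in which every value drawn for $D$ is at least $n$ gives
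$$P(e)\geqslant n^{-t(k)}Q'(e).$$

All the steps of $e$ after the last drawing of $D$ are conservative. Their likelihood is therefore a non-increasing function of the current $D$. So $\Pr(D>n\mid e)\leqslant1/(n+1)$.

If $D\leqslant n$, every later step is conservative, and every constant-free clause in at most $k$ variables that is true in $e$ is true in the world. ∎

## COMPUTATION

### Calculating confirmation and acceptance

*Proof of theorem* 1. Use the full form of the construction, with $Q$ the measure of fair tosses and $\theta_N=N+1$. By lemma 4, $P$ is fully accepting. The proof of that lemma computes $n_0$ from $\varepsilon$ alone.

Let $h$ be a sentence with constants among $a_1,\ldots,a_m$. The following procedure finds $P(h)$ to within $1/(N_1+1)$.

(1) List all $N\leqslant N_1$, all descriptions $A$ of size $N$, all non-empty $F\subseteq[N]$ and all maps $g:[m]\to F$.

(2) Keep the entries for which $h$ is true in the restriction of $A$ to $F$, with $a_i$ naming $g(i)$.

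(3) Add up the numbers $Q(A)\,v_A(F)\,|F|^{-m}/(N(N+1))$ for those entries.

The procedure is correct by lemma 1, since the omitted values of $N$ have total probability $1/(N_1+1)$. As $P(e)>0$, the quotient $P(h\wedge e)/P(e)$ can also be computed to any accuracy.

Define $Ac(h,e)$ to hold iff $e$ has size at least $n_0$ and $h$ is true in the finite structure $e$. This is decidable and satisfies AC1 and AC2. Claim (1) is the last part of lemma 4.

A solution of problem $J$ is consistent with $e$ and has no new constants. By lemma 1 it is true in $e$, which proves claim (2). ∎

There is no conflict here with the undecidability of the predicate calculus. The measure $P$ gives probability zero to sentences without finite models, and the procedure does not decide whether a probability is exactly zero.

### A numerical example

Suppose a robot has a confirmation function which, on any description of at least a hundred individuals, makes every unrefuted law in ten variables at least as likely as not.

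The proof of theorem 2(2) applies with $m=100$ and $d=9$. Some description $e$ of a hundred families of nine siblings has
$$\log\frac{Q^*(e)}{P(e)}\geqslant900(\log9-1)-\log20200.$$
The opponent $Q^*$ supposes only that people fall at random into some number of equally likely families. By betting against the robot while these nine hundred people are described, he multiplies his capital by more than $10^{463}$.

## CONCLUSIONS

Plotkin's logic of discovery extends from monadic predicates to arbitrary relations, provided there are no function symbols or equality and the evidence is complete.

For monadic predicates, acceptance can be added to any symmetric inductive method at almost no cost. For relations, a robot can have any two of the following, but not all three:

(1) symmetry between individuals;

(2) acceptance of all unrefuted laws in $k\geqslant4$ variables;

(3) a vanishing loss per individual against the rival $Q^*$.

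If it keeps the first two, the loss per individual that it can guarantee against an arbitrary symmetric rival is $\log k$, to within an additive constant.

We have not determined that constant, and we have no lower bound for laws in three variables. Our lower bounds concern the acceptance of all consistent hypotheses, as in the system of Hintikka and Hilpinen. They leave open whether it is cheaper to accept only those that a particular simplicity ordering selects.
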